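\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bpsi}{\widehat{\boldsymbol{\psi}}}

\begin{document}

\title{Convergence of Event-Triggered Decentralized Federated Learning via a Single Recursion}
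\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning (FL) replaces the server by averaging over device-to-device links, and event-triggering lets each device decide when to use them. Zehtabi, Hosseinalipour and Brinton showed that, for smooth strongly convex losses, the last iterates of such a method converge at the rate $\cO(\ln k/\sqrt{k})$ with a diminishing step size, and linearly to a neighborhood of the optimum with a constant one. Their proof propagates two coupled errors across blocks of iterations. In this paper, we prove both results, under the same assumptions and for the same step sizes, by tracking one number. In a norm that averages over the next window of mixing steps, the distance of the stacked models from the optimum obeys the usual recursion of centralized stochastic gradient descent. The underlying inequality comes from expanding one square and holds on every sample path. It therefore covers mixing weights that depend on the iterates, which the original proof treats as deterministic. It also gives the rate $\cO(1/\sqrt{k})$.
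\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), devices train a common model without pooling their data. When there is no server, each device combines stochastic gradient descent (SGD) with averaging among its neighbors, following the scheme of \cite{nedic2009}. Zehtabi, Hosseinalipour and Brinton \cite{source} make the averaging event-triggered: a device transmits once its model has drifted past a threshold of its own. The links in use then change at every iteration, and they are guaranteed to connect the network only over a window of $B$ iterations.

The main results of \cite{source} (Theorems~III.15 and III.17 there) bound the last iterates of this method. The obstacle is that a single averaging step need not reduce the disagreement between devices. The proof in \cite{source} therefore bounds the optimization and consensus errors separately, unrolls both over a window, controls products of $2\times2$ matrices, and estimates the resulting sums by integrals. It occupies eight appendices.

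Here we avoid all four steps by changing the norm. We measure an error by the average squared size it would have during the next $B$ iterations if the devices only mixed. One mixing step shifts this average by one term, so it always removes a fixed fraction of the disagreement. That gain pays for every cross term by which the method differs from centralized SGD.

\subsection{Related Work}
\begin{table}[t]
\centering
\setlength{\tabcolsep}{1.2mm}
\caption{Scope and structure of the closest analyses.}
\begin{tabular}{c|c|c|c|c}
\toprule
Paper & \shortstack{Window\\Connectivity} & \shortstack{Iterate-Dep.\\Weights} & \shortstack{No Window\\Unrolling} & \shortstack{No Coupled\\Recursions}\\
\midrule
\cite{source,koloskova} & \checkmark & & & \\
\cite{alghunaim} & \checkmark & & \checkmark & \\
\cite{wu} & & & \checkmark & \checkmark\\
\textbf{This paper} & \checkmark & \checkmark & \checkmark & \checkmark\\
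\bottomrule
\end{tabular}
\label{tab:comparison}
\end{table}

Our proof draws on analyses for (i) fixed graphs and (ii) time-varying graphs. Table~\ref{tab:comparison} compares the closest ones.

\subsubsection{Decentralized SGD on fixed graphs}
Last-iterate rates without a logarithm are known in this setting \cite{pu,choi}. Larsson and Michelusi \cite{larsson} give a short treatment by contraction mappings, and Vogels, Hendrikx and Jaggi \cite{vogels} measure the error in a norm adapted to the topology. Closest to us, Wu, Yin and Dai \cite[Proposition~4]{wu} derive one recursion for the full stacked error, absorbing the disagreement terms into the spectral gap. We use the same mechanism. Their argument needs a gap at every iteration, and for $L$-smooth, $\mu$-strongly convex losses it needs step sizes proportional to $\mu/L^2$, whereas \cite{source} allows $1/L$. We reach the larger range through co-coercivity, as is standard for centralized SGD \cite{bach}. Splitting the time horizon in half to solve the recursion also follows \cite{bach}.

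\subsubsection{Decentralized SGD on time-varying graphs}
Koloskova et al.\ \cite{koloskova} handle mixing that contracts over windows, with matrices drawn from prescribed distributions and heterogeneity bounded only at the optimum. They combine a descent recursion with a consensus recursion unrolled over windows. For gradient tracking with deterministic matrices, Alghunaim \cite{alghunaim} removes the unrolling by means of a quadratic norm that sums over all future mixing steps. He derives coupled recursions for the centroid and the disagreement, and adds them with a weight proportional to the step size. Our norm is a finite-window version of his, and our parameter $\theta$ plays the role of his weight. Summing over a finite window is itself a standard converse Lyapunov construction; see, e.g., \cite{geiselhart}.

What we add is that, in such a norm, the single-recursion argument works under window connectivity for the whole step size range of \cite{source}. It does so even when the norm depends on present and future gradient noise, as it does under event-triggering.

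\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item After recalling the method (Sec.~\ref{sec:method}), we prove one deterministic inequality (Lemma~\ref{lem:step}) whose expectation is the centralized SGD recursion (Proposition~\ref{prop:rec}).
\item We deduce both convergence theorems of \cite{source}, with explicit constants, at every iteration, and without the factor $\ln k$ (Theorems~\ref{thm:constant} and \ref{thm:dim}).
\item We allow the weights to depend on the iterates. A footnote in \cite[Appendix~E]{source} sets this dependence aside and takes them to be deterministic.
\item We also give a short proof of the connectivity result of \cite{source} (Proposition~\ref{prop:conn}).
\end{itemize}
No lemma of \cite{source} is used. The only result we quote is the co-coercivity of smooth convex gradients.

\subsection{Notations}
Models are row vectors in $\mathbb{R}^n$, and an $m\times n$ matrix has one row per device. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_{\mathrm{op}}$ for the spectral norm. With $\bJ=\frac1m\mathbf{1}\mathbf{1}^T$, every matrix splits orthogonally into its mean $\bar\bZ=\bJ\bZ$ and its disagreement $\bZ_\perp=\bZ-\bar\bZ$. Inequalities between vectors are entrywise. Complete proofs are in the appendices.

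\section{Methodology and Algorithm}\label{sec:method}
This section recalls the algorithm {\tt EF-HC} of \cite{source}.

\subsection{Device and Learning Model}
Each device $i\in\{1,\dots,m\}$ has a differentiable loss $F_i:\mathbb{R}^n\to\mathbb{R}$ and holds a model $\bw_i^{(k)}$ at iteration $k$. The devices seek the minimizer $\bw^\star$ of $F=\frac1m\sum_iF_i$.

\subsection{Network Model and Event-Triggering}
The links available at iteration $k$ form an undirected \emph{physical graph}. Device $i$ \emph{broadcasts} when the distance between $\bw_i^{(k)}$ and the model it last broadcast reaches its current threshold. An available link is \emph{active} if it has just appeared or if one of its endpoints broadcasts. Each device averages over its active links with weights $p_{ij}^{(k)}$ and takes a stochastic gradient step. The thresholds enter the analysis only through Assumption~\ref{as:conn} below.

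\subsection{Iterate Relations}
Let $\bW^{(k)}$ have rows $\bw_i^{(k)}$, let $\nabla(\bW)$ have rows $\nabla F_i(\bw_i)$, and let $\beps^{(k)}$ have as rows the gradient errors $\beps_i^{(k)}$. With $\bP^{(k)}=[p_{ij}^{(k)}]$, the update is
\begin{equation}\label{eq:update}
\bW^{(k+1)}=\bP^{(k)}\bW^{(k)}-\alpha^{(k)}\big(\nabla(\bW^{(k)})+\beps^{(k)}\big).
\end{equation}
We write $\bP^{(t:k)}=\bP^{(t)}\cdots\bP^{(k)}$ and $\bP^{(k-1:k)}=\mathbf{I}$. Let $\bar\bw^{(k)}$ be the average model. The quantities to be bounded are the optimization error and the consensus error,
\[
\bXi^{(k)}=\begin{bmatrix}\Xi_1^{(k)}\\ \Xi_2^{(k)}\end{bmatrix}
=\begin{bmatrix}\E\|\bar\bw^{(k)}-\bw^\star\|^2\\ \E\|\bW^{(k)}-\mathbf{1}\bar\bw^{(k)}\|^2\end{bmatrix},
\]
which we take to be finite at $k=0$. Both are read off the \emph{stacked error} $\bX^{(k)}=\bW^{(k)}-\mathbf{1}\bw^\star$:
\begin{equation}\label{eq:split}
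\E\|\bar\bX^{(k)}\|^2=m\,\Xi_1^{(k)},\qquad \E\|\bX_\perp^{(k)}\|^2=\Xi_2^{(k)}.
\end{equation}

\section{Convergence Analysis}
We state the assumptions (Sec.~\ref{ssec:as}), the connectivity result (Sec.~\ref{ssec:conn}), the recursion (Sec.~\ref{ssec:lem}) and the two theorems (Sec.~\ref{ssec:main}).

\subsection{Assumptions}\label{ssec:as}
The first four assumptions are those of \cite{source}. The matrices $\bP^{(k)}$ may be random, in which case the conditions on the network hold on every sample path.

\begin{assumption}[Weights]\label{as:weights}
Each $\bP^{(k)}$ is nonnegative, symmetric and doubly stochastic, with a positive diagonal. For $i\ne j$, we have $p_{ij}^{(k)}>0$ exactly when the link $\{i,j\}$ is active.
\end{assumption}
In particular, $\bP^{(k)}\bJ=\bJ\bP^{(k)}=\bJ$ and $\|\bP^{(k)}\|_{\mathrm{op}}\le1$.

\begin{assumption}[Losses]\label{as:loss}
Each $F_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$, and $\|\nabla F_i(\bw)-\nabla F(\bw)\|\le\delta$ for all $\bw$.
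\end{assumption}
A convex function $f$ with an $L$-Lipschitz gradient satisfies $\|\nabla f(u)-\nabla f(v)\|^2\le L\langle u-v,\nabla f(u)-\nabla f(v)\rangle$ \cite[Theorem~2.1.5]{nesterov}. Sum this inequality and strong convexity over the rows. For any $\bY$ and $\bZ$, the differences $\bX=\bY-\bZ$ and $\bH=\nabla(\bY)-\nabla(\bZ)$ then satisfy
\begin{equation}\label{eq:coco}
2\langle\bX,\bH\rangle\ge\mu\|\bX\|^2+\|\bH\|^2/L.
\end{equation}

\begin{assumption}[Gradient errors]\label{as:noise}
For each $k$, the errors $\beps_i^{(k)}$ are independent across devices, $\E[\beps_i^{(k)}\mid\bW^{(k)}]=0$, and $\E\|\beps_i^{(k)}\|^2\le\sigma^2$.
\end{assumption}
The conditioning is left implicit in the statement of \cite{source}, and is used in its Appendix~D.

\begin{assumption}[Connectivity]\label{as:conn}
The union of the physical graphs over any $B_1$ consecutive iterations is connected. Each device broadcasts at least once in any $B_2$ consecutive iterations.
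\end{assumption}
Fix an integer $B\ge B_1+B_2-1$. The value $B=(\lfloor B_2/B_1\rfloor+2)B_1$ used in \cite{source} qualifies. Let
\[
\rho=\sup\|\bP^{(k+B-1:k)}-\bJ\|_{\mathrm{op}},
\]
where the supremum is over all $k\ge0$ and all sample paths.

\begin{assumption}[Step sizes]\label{as:step}
The step sizes are deterministic, positive and non-increasing, and $\alpha^{(0)}\le(1-\rho^2)/(8BL)$.
\end{assumption}
Both theorems of \cite{source} assume more. The constant step size theorem divides this bound by $(1+\Gamma_1)^{B-1}$, where $\Gamma_1=(1-\rho^2)/(2\sqrt2B)$. The diminishing one also replaces $8$ by $4\sqrt{2}\sqrt{5-3\rho^2}\ge8$. Each of these conditions forces $\rho<1$, so we may define
\[
\tau=\frac{B}{1-\rho^2}\ge1,\qquad\theta_0=8\tau L\alpha^{(0)}\le1 .
\]

\subsection{Main Connectivity Result}\label{ssec:conn}
The next result shows that admissible step sizes exist. It is not otherwise needed.

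\begin{proposition}\label{prop:conn}
Under Assumptions~\ref{as:weights} and \ref{as:conn}, the links active during any $B$ consecutive iterations form a connected graph. If all positive weights are at least some fixed $p>0$, then $\rho<1$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:conn}.\end{proof}

The weights proposed in \cite{source} are $1/(1+\max\{d_i,d_j\})$ on active links, where $d_i$ is the physical degree of device $i$. For them, one can take $p=1/m$.

\subsection{Intermediate Lemmas for Convergence}\label{ssec:lem}
Assumptions~\ref{as:weights}--\ref{as:step} hold from now on.

\begin{definition}[Window norm]
For $\theta\in[\theta_0,1]$, let
\begin{equation}\label{eq:norm}
\begin{aligned}
\|\bZ\|_k^2={}&\|\bar\bZ\|^2+\frac{\theta}{5}\|\bZ_\perp\|^2\\
&+\frac{4\theta}{5B}\sum_{j=0}^{B-1}\|\bP^{(k+j-1:k)}\bZ_\perp\|^2,
\end{aligned}
\end{equation}
and let $\langle\cdot,\cdot\rangle_k$ be the associated inner product.
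\end{definition}
The choice $\theta=1$ already gives all the rates. A smaller $\theta$ only serves to exhibit the averaged variance $\sigma^2/m$, and the middle term only saves a factor $B$ in the consensus bound.

\begin{lemma}\label{lem:norm}
For all $\bY$, $\bZ$ and $k$,
\begin{align}
\|\bar\bZ\|^2+\tfrac{\theta}{5}\|\bZ_\perp\|^2\le\|\bZ\|_k^2&\le\|\bar\bZ\|^2+\theta\|\bZ_\perp\|^2,\label{eq:equiv}\\
\langle\bY,\bZ\rangle_k&\ge\langle\bar\bY,\bZ\rangle-\theta\|\bY_\perp\|\|\bZ\|,\label{eq:cross}\\
\|\bP^{(k)}\bZ\|_{k+1}^2&\le\|\bZ\|_k^2-\tfrac{4\theta}{5\tau}\|\bZ_\perp\|^2.\label{eq:gain}
\end{align}
In particular, $\|\bZ\|_k\le\|\bZ\|$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:norm}.\end{proof}

The following inequality is the core of the analysis. It involves no probability, and $\bR$ is an arbitrary matrix.

\begin{lemma}\label{lem:step}
If $\bX$ and $\bH$ satisfy \eqref{eq:coco} and $0<\alpha\le\alpha^{(0)}$, then
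\begin{multline*}
\|\bP^{(k)}\bX-\alpha(\bH+\bR)\|_{k+1}^2\le(1-\mu\alpha)\|\bX\|_k^2\\
-2\alpha\langle\bar\bX,\bR\rangle+\alpha^2\big(2\|\bar\bR\|^2+10\theta\tau\|\bR\|^2\big).
\end{multline*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

The term linear in $\bR$ does not involve the mixing matrices. It therefore has mean zero even when these matrices depend on the noise. To state the consequence, let
\[
\Lambda=\begin{cases}
10\tau(\delta^2+\sigma^2)&\text{in general},\\
10\tau\delta^2+\sigma^2&\text{if the $\bP^{(k)}$ are deterministic}.
\end{cases}
\]

\begin{proposition}\label{prop:rec}
Let $V^{(k)}=\E\|\bX^{(k)}\|_k^2$ and $C_\theta=2\sigma^2+\theta m\Lambda$. For all $k\ge0$,
\begin{equation}\label{eq:rec}
V^{(k+1)}\le(1-\mu\alpha^{(k)})V^{(k)}+(\alpha^{(k)})^2C_\theta .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:rec}.\end{proof}

\subsection{Main Convergence Results}\label{ssec:main}
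Both theorems follow by solving \eqref{eq:rec}. Define
\[
\bM=\begin{bmatrix}1&1/m\\5m&5\end{bmatrix},\qquad
\bc=\begin{bmatrix}2\sigma^2/m+\theta_0\Lambda\\10\sigma^2+5m\Lambda\end{bmatrix}.
\]

\begin{theorem}[Constant step size]\label{thm:constant}
Let Assumptions~\ref{as:weights}--\ref{as:step} hold with $\alpha^{(k)}=\alpha$. For all $k\ge0$,
\[
\bXi^{(k)}\le(1-\mu\alpha)^k\bM\bXi^{(0)}+\alpha^2\sum_{j=0}^{k-1}(1-\mu\alpha)^j\,\bc .
\]
Hence $\limsup_{k\to\infty}\bXi^{(k)}\le\alpha\bc/\mu$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:thm}.\end{proof}

\noindent\textbf{Discussion on Theorem~\ref{thm:constant}.}
Theorem~III.15 of \cite{source} is stated at multiples of $B$, in terms of a contraction factor $\lambda\in[(1-\mu\alpha)^B,1)$ and a vector $\bpsi$ of noise and heterogeneity levels. Grouping our sum into blocks of length $B$ gives
\[
\bXi^{(kB)}\le\lambda^k\bM\bXi^{(0)}+\alpha^2B\sum_{j=0}^{k-1}\lambda^j\,\bc,
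\]
and the right side tends to $\alpha^2B\bc/(1-\lambda)$. These are the two bounds of that theorem, with $\bM$ and $\bc$ in place of its unspecified constants and $\cO(1)\bpsi$. Appendix~\ref{app:const} compares the constants entry by entry.

\begin{theorem}[Diminishing step size]\label{thm:dim}
Let Assumptions~\ref{as:weights}--\ref{as:step} hold. For all $k\ge0$,
\[
\bXi^{(k)}\le\frac{\alpha^{(\lfloor k/2\rfloor)}}{\mu}\bc+e^{-\mu k\alpha^{(k)}/2}\Big(\bM\bXi^{(0)}+\frac{\alpha^{(0)}}{\mu}\bc\Big).
\]
In particular, if $\alpha^{(k)}=\alpha^{(0)}/\sqrt{1+k/\eta}$ with $\eta>0$, then
\[
\bXi^{(k)}\le\cO(1/\sqrt k)\,\big(\bM\bXi^{(0)}+\bc\big)\longrightarrow0,
\]
where the implied constant depends only on $\mu$, $\alpha^{(0)}$ and $\eta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:thm}.\end{proof}

\noindent\textbf{Discussion on Theorem~\ref{thm:dim}.}
Once the factors independent of $k$ are absorbed, Theorem~III.17 of \cite{source} reads
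\[
\bXi^{(kB)}\le\cO(1/\sqrt k)\,\bXi^{(0)}+\cO(\ln k/\sqrt k)\,B\bpsi .
\]
Theorem~\ref{thm:dim} gives this bound without the logarithm. The proofs of both theorems use the heterogeneity bound $\delta$ only at $\bw^\star$, and do not use the symmetry of the weights.

\section{Conclusion and Future Work}
In the window norm, event-triggered decentralized FL satisfies the recursion of centralized SGD, and the last-iterate theorems of \cite{source} follow from that recursion alone. We have not treated the non-convex extension in the last appendix of \cite{source}. Like \cite{source}, we also assume a bound $B_2$ on the time between broadcasts. It would be useful to replace this assumption by a condition on the thresholds themselves.

\begin{thebibliography}{99}
\bibitem{nedic2009} A.~Nedi\'c and A.~Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~1, 2009.
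\bibitem{source} S.~Zehtabi, S.~Hosseinalipour, and C.~G. Brinton, ``Resource-constrained decentralized federated learning via personalized event-triggering,'' arXiv:2211.12640.
\bibitem{koloskova} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified theory of decentralized SGD with changing topology and local updates,'' in \emph{Proc. ICML}, 2020.
\bibitem{alghunaim} S.~A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.
\bibitem{wu} H.~Wu, C.~Yin, and Y.~Dai, ``Full-space last-iterate convergence and residual taming for decentralized stochastic subgradient methods,'' arXiv:2612.01916, 2026.
\bibitem{pu} S.~Pu, A.~Olshevsky, and I.~C. Paschalidis, ``A sharp estimate on the transient time of distributed stochastic gradient descent,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~11, 2022.
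\bibitem{choi} W.~Choi and J.~Kim, ``On the convergence of decentralized gradient descent with diminishing stepsize, revisited,'' arXiv:2203.09079, 2022.
\bibitem{larsson} E.~G. Larsson and N.~Michelusi, ``Unified analysis of decentralized gradient descent: A contraction mapping framework,'' arXiv:2503.14353, 2025.
\bibitem{vogels} T.~Vogels, H.~Hendrikx, and M.~Jaggi, ``Beyond spectral gap (extended): The role of the topology in decentralized learning,'' arXiv:2301.02151, 2023.
\bibitem{bach} F.~Bach and E.~Moulines, ``Non-asymptotic analysis of stochastic approximation algorithms for machine learning,'' in \emph{Proc. NIPS}, 2011.
\bibitem{geiselhart} R.~Geiselhart, R.~H. Gielen, M.~Lazar, and F.~R. Wirth, ``An alternative converse Lyapunov theorem for discrete-time systems,'' \emph{Syst. Control Lett.}, vol.~70, 2014.
\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
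\bibitem{noot} A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~11, 2009.
\end{thebibliography}

\onecolumn
\appendices

\section{Proof of Proposition~\ref{prop:conn}}\label{app:conn}
Fix a window of $B$ iterations. The links available during its last $B_1$ iterations form a connected graph. Take one of them, available at such an iteration $t$. Since $B\ge B_1+B_2-1$, the iterations $t-B_2+1,\dots,t$ lie in the window. Either the link appears during these iterations, or it is available throughout them and an endpoint broadcasts. In both cases it is active within the window. This proves the first claim.

The second claim is standard (cf.\ \cite{noot}). For a doubly stochastic $\bP$ and a column vector $\bz\in\mathbb{R}^m$,
\[
\|\bz\|^2-\|\bP\bz\|^2=\frac12\sum_{i,j,l}p_{ij}p_{il}(z_j-z_l)^2 .
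\]
Suppose the left side vanishes and the diagonal is positive. The terms with $l=i$ give $z_j=z_i$ whenever $p_{ij}>0$, and hence $\bP\bz=\bz$. If $\bP^{(k+B-1:k)}$ preserves the norm of $\bz$, we can apply this to each factor in turn. Then $\bz$ is constant across every link active in the window, so it is constant. Thus $\|\bP^{(k+B-1:k)}-\bJ\|_{\mathrm{op}}<1$. Finally, the $B$-tuples of symmetric doubly stochastic matrices with entries in $\{0\}\cup[p,1]$, positive diagonals and connected joint support form a compact set. The norm attains its maximum on this set, so $\rho<1$. \qed

\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}
Products of mixing matrices do not increase norms, and the weights of the disagreement terms in \eqref{eq:norm} sum to $\theta$. This gives \eqref{eq:equiv} and, by the Cauchy--Schwarz inequality, \eqref{eq:cross}. Now replace $(\bZ,k)$ by $(\bP^{(k)}\bZ,k+1)$ in \eqref{eq:norm}. The first term is unchanged and the second does not increase. The sum loses its term $j=0$ and gains the term $j=B$, so it changes by
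\[
\|\bP^{(k+B-1:k)}\bZ_\perp\|^2-\|\bZ_\perp\|^2\le-(1-\rho^2)\|\bZ_\perp\|^2=-\frac B\tau\|\bZ_\perp\|^2 .
\]
This gives \eqref{eq:gain}. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
Put $x=\|\bX_\perp\|$, $h=\|\bH\|$ and $r=\|\bR\|$, and expand the square. Its three terms are bounded by \eqref{eq:gain}, \eqref{eq:cross} and \eqref{eq:equiv}, respectively:
\begin{align*}
\|\bP^{(k)}\bX\|_{k+1}^2&\le\|\bX\|_k^2-\tfrac{4\theta}{5\tau}x^2,\\
\langle\bP^{(k)}\bX,\bH+\bR\rangle_{k+1}&\ge\langle\bar\bX,\bH+\bR\rangle-\theta x(h+r)\ge\langle\bX,\bH\rangle+\langle\bar\bX,\bR\rangle-x(2h+\theta r),\\
\|\bH+\bR\|_{k+1}^2&\le2h^2+2\|\bar\bR\|^2+2\theta r^2 .
\end{align*}
The middle line also uses $\bar\bX=\bX-\bX_\perp$ and $\theta\le1$. Maximizing over $x$ eliminates the disagreement:
\[
2\alpha x(2h+\theta r)-\frac{4\theta}{5\tau}x^2\le\frac{5\tau\alpha^2}{4\theta}(2h+\theta r)^2\le\frac{\tau\alpha^2}{\theta}\big(6h^2+8\theta^2r^2\big),
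\]
where the last step uses $5h\theta r\le h^2+\frac{25}{4}\theta^2r^2$. Since $\theta\le1\le\tau$, we obtain
\[
\|\bP^{(k)}\bX-\alpha(\bH+\bR)\|_{k+1}^2\le\|\bX\|_k^2-\alpha\Big[2\langle\bX,\bH\rangle-\frac{8\tau\alpha}{\theta}h^2\Big]-2\alpha\langle\bar\bX,\bR\rangle+\alpha^2\big(2\|\bar\bR\|^2+10\theta\tau r^2\big).
\]
We have $8\tau\alpha/\theta\le1/L$ because $\theta\ge\theta_0$. By \eqref{eq:coco}, the bracket is therefore at least $\mu\|\bX\|^2\ge\mu\|\bX\|_k^2$. \qed

\section{Proof of Proposition~\ref{prop:rec}}\label{app:rec}
We omit the index $k$ from $\bX$, $\bW$, $\bP$, $\beps$ and $\alpha$. Let $\bD=\nabla(\mathbf{1}\bw^\star)$ and $\bH=\nabla(\bW)-\bD$. Then $\bX$ and $\bH$ satisfy \eqref{eq:coco}, and \eqref{eq:update} becomes
\[
\bX^{(k+1)}=\bP\bX-\alpha(\bH+\bD+\beps).
\]
As $\|\bH\|\le L\|\bX\|$, all second moments are finite by induction. Since $\nabla F(\bw^\star)=0$, we have $\bar\bD=0$ and $\|\bD\|^2\le m\delta^2$. For $\bR=\bD+\beps$, Assumption~\ref{as:noise} then gives
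\[
\E\langle\bar\bX,\bR\rangle=0,\qquad\E\|\bar\bR\|^2=\frac1m\E\Big\|\sum_i\beps_i\Big\|^2\le\sigma^2,\qquad\E\|\bR\|^2\le m(\delta^2+\sigma^2).
\]
Taking expectations in Lemma~\ref{lem:step} proves \eqref{eq:rec} with $\Lambda=10\tau(\delta^2+\sigma^2)$.

If the mixing matrices are deterministic, so is the norm, and
$V^{(k+1)}=\E\|\bP\bX-\alpha(\bH+\bD)\|_{k+1}^2+\alpha^2\E\|\beps\|_{k+1}^2$.
Bound the first term by Lemma~\ref{lem:step} with $\bR=\bD$, and the second by $\alpha^2(\sigma^2+\theta m\sigma^2)$ using \eqref{eq:equiv}. This proves \eqref{eq:rec} with $\Lambda=10\tau\delta^2+\sigma^2$. \qed

\section{Proof of Theorems~\ref{thm:constant} and \ref{thm:dim}}\label{app:thm}
By \eqref{eq:split} and \eqref{eq:equiv},
\[
V^{(0)}\le m\,\Xi_1^{(0)}+\Xi_2^{(0)},\qquad\Xi_1^{(k)}\le V^{(k)}/m\ \text{ for }\theta=\theta_0,\qquad\Xi_2^{(k)}\le5V^{(k)}\ \text{ for }\theta=1 .
\]
Since $\bc=[C_{\theta_0}/m,\ 5C_1]^T$, it suffices to prove each bound with $V^{(k)}$, $V^{(0)}$ and $C_\theta$ in place of $\bXi^{(k)}$, $\bM\bXi^{(0)}$ and $\bc$. Note that $0<\mu\alpha^{(k)}\le1/8$. Iterating \eqref{eq:rec} now gives Theorem~\ref{thm:constant}.

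For Theorem~\ref{thm:dim}, fix $s\ge0$ and put $b=\alpha^{(s)}C_\theta/\mu$. For $j\ge s$, the recursion \eqref{eq:rec} gives $V^{(j+1)}-b\le(1-\mu\alpha^{(j)})(V^{(j)}-b)$. Hence, for all $k\ge s$,
\[
V^{(k)}\le\frac{\alpha^{(s)}}{\mu}C_\theta+e^{-\mu(k-s)\alpha^{(k)}}V^{(s)} .
\]
The case $s=0$ bounds every $V^{(k)}$ by $V^{(0)}+\alpha^{(0)}C_\theta/\mu$. Inserting this in the case $s=\lfloor k/2\rfloor$ proves the first claim. For $\alpha^{(k)}=\alpha^{(0)}/\sqrt{1+k/\eta}$, both $\alpha^{(\lfloor k/2\rfloor)}$ and $e^{-\mu k\alpha^{(k)}/2}\le2/(\mu k\alpha^{(k)})$ are $\cO(1/\sqrt k)$. \qed

\section{Comparison with the Constants of \cite{source}}\label{app:const}
The proofs are now complete. This appendix only checks that they retain the dependence on the parameters displayed in \cite{source}.

\smallskip\noindent\textbf{The vector $\bc$.}
In \cite{source} one has $B\ge2$, and the forcing term of a block is estimated by $(\alpha^{(0)})^2B\bpsi$, where
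\[
\widehat\psi_1=\frac{\sigma^2}{m}+\nu,\qquad
\widehat\psi_2=2mB\Big(2\,\frac{\delta^2+2\mu\alpha^{(0)}\nu}{1-\rho^2}+\sigma^2\Big),\qquad
\nu=\frac{2(B-1)L^2}{\mu}(1+\Gamma_1)^{2(B-1)}\Big(\frac{(1+\Gamma_1)\delta^2}{\sqrt2L}+\alpha^{(0)}\sigma^2\Big).
\]
Thus $\nu\ge B(\delta^2/\sqrt2+L\alpha^{(0)}\sigma^2)$ and $\widehat\psi_2\ge4m(\tau\delta^2+\sigma^2)$. For deterministic matrices, which is the case analyzed in \cite{source}, it follows that
\[
c_1\le\frac{2\sigma^2}{m}+10\tau\delta^2+8\tau L\alpha^{(0)}\sigma^2\le\frac{15}{1-\rho^2}\,\widehat\psi_1,\qquad
c_2\le m(15\sigma^2+50\tau\delta^2)\le13\,\widehat\psi_2 .
\]
For random matrices, $\bc$ is larger by a factor of at most $10\tau$.

The factor $1/(1-\rho^2)$ is not a loss, since any entrywise bound for \eqref{eq:update} of the form stated in \cite{source} must contain it. Take $m=2$, $n=1$ and $\sigma=0$, with one link of weight $p\le1/4$ that is always active (zero thresholds). Then $B=3$ and $\rho=(1-2p)^3$. Let $F_1'(w)=\min\{w,2w\}+1$ and $F_2'(w)=\min\{w,2w\}-1$, so that $w^\star=0$. The step size $\alpha=p/100$ is admissible in \cite{source}, and $(w_1,w_2)=(-1,2)/302$ is a fixed point of \eqref{eq:update}. Its optimization error is positive and independent of $p$. The contraction factor of \cite{source} satisfies $\lambda\le\max\{(1-\mu\alpha)^B,(3+\rho^2)/4\}\le1-\mu\alpha$, so $\alpha^2B\widehat\psi_1/(1-\lambda)=\cO(p)=\cO(1-\rho^2)$.

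\smallskip\noindent\textbf{The matrix $\bM$.}
The factors multiplying $\bXi^{(0)}$ in \cite{source} stand for products of upper triangular matrices. The entry $5m$ of $\bM$ can likewise be replaced by $0$, by using the heterogeneity bound at $\bar\bw^{(k)}$ instead of $\bw^\star$. In Appendix~\ref{app:rec}, take $\theta=1$ and replace $\bX$, $\bH$, $\bD$ and $\beps$ by
\[
\bW_\perp,\qquad\big(\nabla(\bW)-\nabla(\bar\bW)\big)_\perp,\qquad\nabla(\bar\bW)_\perp,\qquad\beps_\perp .
\]
The update keeps its form. Condition \eqref{eq:coco} still holds, because projecting the gradient difference preserves its inner product with $\bW_\perp$ and does not increase its norm. The new $\bD$ is a function of $\bW$ with $\bar\bD=0$ and $\|\bD\|^2\le m\delta^2$. So \eqref{eq:rec} also holds for $\E\|\bW_\perp^{(k)}\|_k^2$, which is at least $\Xi_2^{(k)}/5$ and starts from at most $\Xi_2^{(0)}$.

\end{document}
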